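# Doubly Exponential Limits on the Outage Tolerance of Scale-free Adaptive Voltage Control over Jointly Connected Graphs

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The scale-free adaptive protocol of Nojavanzadeh et al. controls inverter-based Microgrids, modeled as double integrators, over undirected graphs that are connected at every instant. This paper determines, in the absence of delays, how far that assumption can be relaxed to connectivity over time windows of length $T$. If link weights may be small, no $T>0$ suffices: two generators can diverge exponentially although the averaged Laplacian stays between $I/16$ and $2I$. For unit weights and any positive dwell-time, the largest window that guarantees regulation of $N$ generators from every initial condition is positive. For large $N$ it equals $c^{-1}2^{-2^{\Theta(N)}}$, where $c$ is a bandwidth fixed by the design. By comparison, one gain shared by all generators tolerates windows of order $c^{-1}N^{-3}$. The loss is caused by local adaptation, which can drive equal initial gains doubly exponentially far apart. The divergent examples use large initial errors, fast switching and intermittent access to the reference.**

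## I. INTRODUCTION

Secondary voltage control of a Microgrid depends on a communication network whose links fail and recover. In [1], each inverter interfaced distributed generator (IIDG) is modeled as a double integrator that raises its own gain according to its local error, in the spirit of adaptive consensus protocols such as [2]. The design is scale-free, meaning that it uses no information about the graph or its size. The theorems of [1] require the expanded Laplacian to satisfy $\beta I\le\bar L(t)\le\gamma I$ at all times, with $\beta>0$. An outage is therefore covered only if every generator keeps a path to the reference. On a radial communication network, no link outage is covered.

The standard weaker assumption is joint connectivity, in which only the union of the graphs over each time window is connected [3]. Under this assumption, consensus of marginally stable linear agents is obtained in [4]. Sufficiently weakly unstable agents, including double integrators, are treated in [5] and, with a leader, in [6]. Those two designs use one fixed gain computed from network data. Adaptive gains for disconnected topologies are proposed in [7], where the agents exchange additional information to determine who can currently reach the leader. A single double integrator with an intermittent input is studied in [8]. For linear averaging, convergence takes polynomial time with doubly stochastic weights [9], and can take exponential time when degrees fluctuate [10]. These results leave open whether the protocol of [1] tolerates short disconnections, because its gains are unequal and are generated by the closed loop itself.

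This paper answers that question for the delay-free model of [1], with the following contributions. (1) With weighted links, the hypothesis of [1] cannot be replaced by its average over any window, however short, even for two generators. (2) With unit weights and any positive dwell-time, regulation is proved for all windows below a bound that depends only on $N$ and the design. (3) This bound is doubly exponentially small in $N$, and for large $N$ an example shows that it must be. The example works for every design matrix and every common initial gain, including zero. The constants are not optimized. The examples limit extensions of the theorems of [1] and do not contradict those theorems.

Section II gives the model, and Section III states the results. Section IV describes the destabilizing communication scenarios, and Section V concludes. The proofs are in the appendices.

## II. MODELLING OF THE ADAPTIVELY CONTROLLED IIDGS

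As in [1], let $x^i$ consist of the reactive power deviation of IIDG $i$, divided by its participation factor, and the derivative of that quantity. Then

$$\dot x^i=Ax^i+Bu^i,\qquad A=\begin{pmatrix}0&1\\0&0\end{pmatrix},\quad B=\begin{pmatrix}0\\1\end{pmatrix},\qquad i=1,\dots,N. \tag{1}$$

The constant reference $x^0=x^r=[\Delta Q_{ref}\ \ 0]^T$ is regarded as node $0$. Agent $i$ measures

$$\bar\zeta^i=\sum_{j=0}^N a_{ij}(t)(x^i-x^j), \tag{2}$$

where $a_{ij}=a_{ji}\ge0$ for $i,j\ge1$, and $a_{i0}(t)\in\{0,1\}$ indicates access to the reference. The expanded Laplacian is given by $(\bar Ly)_i=\sum_{j=0}^Na_{ij}(y_i-y_j)$, with $y_0=0$. The protocol of [1] is

$$u^i=-\rho^iB^TP\bar\zeta^i,\qquad \dot\rho^i=(B^TP\bar\zeta^i)^2,\qquad\rho^i(0)\ge0, \tag{3}$$

where $M>0$ is a design matrix and $P>0$ solves

$$PA+A^TP-PBB^TP+M=0. \tag{4}$$

*Regulation* means that $x^i(t)\to x^r$ for every $i$.

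Since $A-BB^TP$ is Hurwitz, $P_{12}$ and $P_{22}$ are positive. Call $c=P_{12}/P_{22}$ the *bandwidth*. Use $ct$ as the new time variable, and set

$$z_i=P_{22}^{3/2}(x^i_1-x^r_1),\qquad w=\dot z,\qquad y=z+w,\qquad \rho_i=P_{12}\rho^i/c^2.$$

For every $M$, the closed loop becomes

$$\dot y_i=w_i-\rho_iv_i,\qquad \dot z=w=y-z,\qquad \dot\rho_i=v_i^2,\qquad v=\bar L(t)y. \tag{5}$$

The quantity $-\rho_iv_i=\dot w_i$ is called the *control term*.

Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm, and put $X=\max(\|y\|,\|z\|)$. The control term cannot increase the largest $|y_i|$. Thus, if a set $S$ of agents has no link to any other agent during $[t,t')$, then

$$\max_{i\in S}|y_i(t')|\le\max_{i\in S}|y_i(t)|+\int_t^{t'}\|w\|. \tag{6}$$

Since $\|w\|\le2X$, solutions exist for all time and

$$X(t')\le e^{2(t'-t)}X(t),\qquad t'\ge t. \tag{7}$$

## III. OUTAGE TOLERANCE OF THE DISTRIBUTED COOPERATIVE CONTROLLER

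**Definition 1** A *switched graph* is a right-continuous, piecewise constant graph on $\{0,\dots,N\}$ that takes finitely many values and has a positive dwell-time, which may be arbitrarily small. It has *unit weights* if all $a_{ij}(t)\in\{0,1\}$. It is *$T$-connected* if, for every $t\ge0$, the links present at some time in $[t,t+T]$ connect all $N+1$ nodes.

The first theorem concerns the averaged form of the hypothesis of [1].

**Theorem 1 (weighted graph)** *Let $N=2$. For every $M>0$, every $T>0$ and every common initial gain, there is an eventually periodic switched graph with*

$$\bar L(t)\le2I,\qquad \frac1T\int_t^{t+T}\bar L(s)\,ds\ge\frac1{16}I\qquad\text{for all }t\ge0, \tag{8}$$

*and there are initial states for which the regulation error of (1)–(3) tends to infinity exponentially.*

*Proof:* See Appendix A.

That example uses a link that reconnects with a small weight before it returns to full strength. With unit weights, short enough outages are tolerated.

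**Definition 2** The *outage margin* $T_N^*$ is the supremum of all $T$ such that (3) achieves regulation of $N$ agents from every initial condition, on every $T$-connected switched graph with unit weights.

**Theorem 2 (unit weights)** *There is an absolute constant $C$ such that the following hold for every $M>0$.*

*(a) Let $N\ge1$ and $cT\le2^{-2^{CN}}$. On every $T$-connected switched graph with unit weights, and from every initial condition, (3) achieves regulation and the gains converge.*

*(b) Let $N\ge C$ and $cT\ge2^{-2^{N/C}}$. For every common initial gain, there are an eventually periodic $T$-connected switched graph with unit weights and initial states for which the regulation error tends to infinity exponentially.*

*Consequently, as $N\to\infty$,*

$$\log\log\frac1{cT_N^*}=\Theta(N). \tag{9}$$

*Proof:* See Appendix A for (b) and Appendix B for (a).

Thus no choice of $M$ gives a positive margin for all network sizes. As $cT\to0$, the smallest unit-weight network on which the protocol can fail has $\Theta(\log\log(1/(cT)))$ generators.

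The next statement shows that local adaptation is responsible. It is a variant of the common-gain arguments of [5], [6], [9] and is included only for comparison.

**Proposition 1 (shared gain)** *Replace the gains in (3) by one gain $\rho$ with $\dot\rho=\sum_i(B^TP\bar\zeta^i)^2$. Then the conclusion of Theorem 2(a) holds whenever $cT\le1/(CN^3)$, for an absolute constant $C$.*

*Proof:* See Appendix B.

## IV. DESTABILIZING COMMUNICATION SCENARIOS

From now on, all times, including $T$, are normalized as in (5). Let $d$ be a sufficiently large absolute integer.

Both scenarios have a *hub* $h$ and *levels* $1,\dots,m$, each containing $\chi$ agents. Level $0$ is the reference. During a *visit* to level $j$, the hub is linked to every node of that level, and no other link is present. A *round* is a fixed sequence of visits of equal length.

**Scenario 1:** *Two generators and a link that reconnects in two stages.*

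Take $m=\chi=1$ and $\nu_0=1$. Let $\epsilon_1=d^{-k}$, with an integer $k\ge2$ so large that $4d\epsilon_1\le T$. A round consists of three visits: to level $0$ with weight $1$, to level $1$ with weight $\epsilon_1$, and to level $1$ with weight $1$.

**Scenario 2:** *A star with unit weights whose links are polled at different rates.*

Take $\chi=d$ and $m=\lfloor(N-1)/d\rfloor\ge2$. Any remaining agents are permanently linked to node $0$ only and are ignored below. Let $F_0=0$, $F_1=F_2=1,\dots$ be the Fibonacci numbers, and put

$$k_j=d^{F_j},\qquad \nu_0=1,\qquad\nu_j=k_1\cdots k_j,\qquad \epsilon_j=\frac1{d^3\nu_{j-1}}=\frac1{d^2k_{j+1}}. \tag{10}$$

Define words by $W_m=m$ and $W_j=j\,(W_{j+1}\,j)^{k_j}$ for $1\le j<m$, where the power denotes repetition. A round visits the levels in the order $0\,W_1$. All weights are $1$.

**Schedule for both scenarios:** Put $\epsilon=\epsilon_m$ and $\tau=d\epsilon\le1/d$. On $[0,\tau)$, every agent is linked to node $0$ only. After that, the following *cycle* is repeated forever:

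- a *slow phase* of $10/\tau$ rounds, each of length $\tau$;
- a *fast phase* of $3/\epsilon$ rounds, each of length $\epsilon/d$.

In Scenario 1, $\bar L\le2I$. The average of $\bar L$ over a round is at least $\frac13\left(\begin{smallmatrix}2&-1\\-1&1\end{smallmatrix}\right)\ge\frac18I$, and $\bar L=I$ on $[0,\tau)$. Incomplete rounds occupy at most $2\tau\le T/2$ of any window, so (8) holds.

Scenario 2 is $2\tau$-connected, and $2\tau\le2^{-F_{m+1}}\le2^{-2^{N/C}}$ when $N\ge C$ and $C$ is large. It remains to prove divergence.

The idea is as follows. When gains are large, a visit acts like an inelastic collision between bodies of masses $1/\rho_i$. Delivering an impulse in $\nu$ equal pieces divides the resulting increase of the gain by $\nu$. The level receiving these pieces therefore stays heavy, which lets it pass the impulse on in still smaller pieces. The last level ends up so heavy that a round corrects only a fraction $\epsilon$ of its error. It coasts through the slow phase and overshoots further in every cycle.

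## V. CONCLUSION

For the delay-free double-integrator model, permanent connectivity in [1] cannot be relaxed to connectivity over windows of any length independent of the network. With weighted links, no window suffices even for two generators. With unit weights and positive dwell-time, the margin is positive but doubly exponentially small in the number of generators, whereas a shared gain has at least an inverse polynomial margin. These are worst-case statements for a model without saturation. The sharp constant in (9) is not determined here.

## APPENDIX A

*Proof of Theorems 1 and 2(b):* The two scenarios are treated together. Agents of one level receive the same initial condition and so remain identical. The subscript $j$ refers to any agent of level $j$. For a large $\Lambda$, choose

$$y_h(0)=\Lambda,\qquad y_j(0)=\chi\epsilon_j\Lambda,\qquad z_h(0)=z_j(0)=e^\tau\Lambda\sqrt{\epsilon/\chi}.$$

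Constants in $O(\cdot)$ are absolute. In particular, they do not depend on $d$, $m$, $j$ or time. The symbol $o(\cdot)$ refers to $\Lambda\to\infty$ with the schedule fixed, uniformly in time. A cycle has a fixed number of visits and $\Lambda$ is chosen last, so the $o$-terms can be absorbed into the $O$-terms.

***Step 1: Start-up.*** On $[0,\tau]$, each agent satisfies $\dot y_i=w_i-\rho_iy_i$ and $\dot\rho_i=y_i^2$, with $w_i=O(\Lambda)$ by (7). Divide $(y_i,\rho_i)$ by $\Lambda$ and multiply time by $\Lambda$. The rescaled solution converges on compact intervals to $(a\operatorname{sech}at,\ a\tanh at)$, where $a=y_i(0)/\Lambda$.

After time $1/\Lambda$, the gain therefore exceeds a fixed positive multiple of $\Lambda$. Hence $y_i(\tau)$ and $\int_0^\tau|y_i|$ remain bounded as $\Lambda\to\infty$. Since $\frac{d}{dt}(y_i^2+\rho_i^2)=2y_iw_i$,

$$y_i(\tau)=o(\Lambda),\qquad \rho_i(\tau)=y_i(0)+o(\Lambda),\qquad z_i(\tau)=\Lambda\sqrt{\epsilon/\chi}+o(\Lambda). \tag{A.1}$$

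***Step 2: Induction hypotheses.*** During a cycle, let $Y$ be the value of $|z_m|$ at its start. Put $f_j=\nu_j(y_{j+1}-y_j)$ for $0\le j<m$. We claim that each cycle multiplies $Y$ by a factor in $[7,11]$, and that each cycle starts with

$$|y_m|\le Y/10,\qquad \rho_h^2\ge\frac{\chi Y^2}{500\,\epsilon}. \tag{A.2}$$

We also claim that, for all $t\ge\tau$,

$$|y_h|,\ |y_j|,\ |f_j|\le20Y,\qquad \frac12\le\frac{\rho_j}{\chi\epsilon_j\rho_h}\le2. \tag{A.3}$$

By (A.1), these inequalities hold strictly at time $\tau$. Assume the claims up to some time. We show that (A.3) then holds strictly, and that a completed cycle gives the stated factor and reproduces (A.2). The claims follow for all time by continuity.

Since $\dot z=y-z$ and $Y$ is nondecreasing, (A.1) and (A.3) imply

$$w_h,\ w_j,\ \nu_j(w_{j+1}-w_j)=O(Y). \tag{A.4}$$

***Step 3: One visit.*** During a visit to level $j\ge1$ with weight $b$, put $\eta=y_h-y_j$. The control term of level $j$ is $b\rho_j\eta$, and

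$$\dot\eta=O(Y)-b(\chi\rho_h+\rho_j)\eta,\qquad\dot\rho_j=b^2\eta^2,\qquad\dot\rho_h=\chi^2b^2\eta^2.$$

For a visit to level $0$, the first and third equations hold with $b=\chi=1$ and $\rho_j=0$. If $\eta_0$ is the initial value of $\eta$, then

$$\eta=\eta_0\exp\Big(-\!\int b(\chi\rho_h+\rho_j)\Big)+O\Big(\frac{Y}{b\chi\rho_h}\Big). \tag{A.5}$$

Here and below, gains outside integrals are evaluated at the start of the round. Since $\rho_h\ge\Lambda/2$, every visit ends with $\eta=o(Y)$. Up to $o(Y)$, the values of $\eta_0$ in a round are therefore as follows.

- In Scenario 1, they are $y_1$, $-y_1$ and $0$.
- In Scenario 2, the visit to level $0$ has $\eta_0=y_1$. Level $j\ge1$ is entered $\nu_{j-1}$ times from below, with $\eta_0=-f_{j-1}/\nu_{j-1}$. If $j<m$, it is also entered $\nu_j$ times from above, with $\eta_0=f_j/\nu_j$.

By (A.5) and monotonicity of the gains, $\int b^2\eta^2\le b\eta_0^2/(2\chi\rho_h)+o(Y^2/\rho_h)$. Summing over a round, $\rho_h$ increases by $O(\chi Y^2/\rho_h)$ and $\rho_j$ by $O(\chi^2\epsilon_jY^2/\rho_h)$. By (A.2) and (A.3), every gain thus changes by a factor $1+O(\epsilon)$ in a round.

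Put $r_j=\rho_j/(\chi\rho_h+\rho_j)$, which is within a constant factor of $\epsilon_j$. For a visit of length $\ell$, (A.5) now gives

$$\int b^2\eta^2=\big(1+O(1/d)\big)\frac{b\eta_0^2}{2\chi\rho_h}+o(Y^2/\rho_h), \tag{A.6}$$

$$\int b\rho_j\eta=\big(1+O(\epsilon)\big)r_j\eta_0+O(\epsilon_jY\ell)+o(Y). \tag{A.7}$$

***Step 4: All $f_j$ are close to $y_m$.*** We show that

$$f_j=y_m+O(Y/d),\qquad0\le j<m. \tag{A.8}$$

This is trivial in Scenario 1. In Scenario 2, let $E_j=f_j-y_m$, and let $\Theta_j$ be the supremum of $|E_j|/Y$ from time $\tau$ up to the present. Since $E_0=-\sum_{j\ge1}f_j/\nu_j$, we have $\Theta_0=O(1/d)$.

Fix $1\le j<m$ and consider the period between the starts of two consecutive copies of $W_j$. A round contains $\nu_{j-1}$ copies. Consecutive copies are separated by at most $2j-1$ visits to lower levels, which is fewer than $W_j$ itself contains. The period therefore lasts at most $2\tau/\nu_{j-1}$.

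Put $\lambda=k_jr_j$. It is of order $k_j\epsilon_j=1/(d^2k_{j-1})$, so $\lambda<1$. By (A.7), the changes in $E_j$ over the period are the following.

- The entry into level $j$ from below contributes $\lambda f_{j-1}$.
- Each of the $k_j$ entries into level $j$ from above contributes $-r_jf_j$.
- Level $j+1$ is entered $k_j$ times from below and at most $k_jk_{j+1}$ times from above. These entries contribute $O(k_j\epsilon_{j+1}Y)=O(\epsilon_jY)$ through $f_j$.
- The control term of $y_m$ contributes $O(\epsilon Y)=O(\epsilon_jY)$.
- The error terms in (A.7) contribute $O(k_j\epsilon_j(\epsilon+\tau)Y)=O(\epsilon_jY)$, because $k_j\tau\le1$.
- The drift (A.4) contributes $O(Y\tau/\nu_{j-1})=O(\epsilon_jY)$, because $d^3\tau=d/\nu_{m-1}\le1$.

In particular, $f_j$ and $E_j$ vary by $O(\lambda Y)$ within the period. The value of $E_j$ at its end is therefore

$$(1-\lambda)E_j+\lambda E_{j-1}+\lambda\,O\big((k_j\epsilon_j+1/k_j)Y\big),$$

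where $E_j$ and $E_{j-1}$ are evaluated at its start. Up to the first copy of $W_j$, (A.1) and the drift bound give $E_j=O(\epsilon_jY)$. Induction over the periods yields $\Theta_j\le\Theta_{j-1}+O(k_j\epsilon_j+1/k_j)$. These errors sum to $O(1/d)$, which proves (A.8).

***Step 5: One round.*** During a round, $y_m$ varies by $O(\tau Y)=O(Y/d)$. Sum (A.6) and (A.7) over the visits listed in Step 3, and use (A.8). In both scenarios the increments over the round are

$$\Delta\rho_h=\chi\,\frac{y_m^2+O(Y^2/d)}{2\rho_h},\qquad \Delta\rho_j=\chi^2\epsilon_j\,\frac{y_m^2+O(Y^2/d)}{2\rho_h}, \tag{A.9}$$

$$\Delta w_m=-r_m\big(y_m+O(Y/d)\big). \tag{A.10}$$

In Scenario 2, this uses $\chi^2\epsilon_j=1/(d\nu_{j-1})$ and $\Delta\rho_h=d^2\sum_j\Delta\rho_j+O(Y^2/\rho_h)$.

A cycle has at most $4/\epsilon$ rounds. By (A.9) and (A.2), these rounds change $\rho_j/(\chi\epsilon_j)-\rho_h$ by a total of $O(Y\sqrt{\chi/\epsilon}/d)$. Since $Y$ grows geometrically, the sum over all cycles so far has the same order, which is $O(\rho_h/d)$ by (A.2). An unfinished round adds only $O(\epsilon\rho_h)$. Together with (A.1), this gives

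$$\frac{\rho_j}{\chi\epsilon_j\rho_h}=1+O(1/d),\qquad r_m=\epsilon\big(1+O(1/d)\big). \tag{A.11}$$

***Step 6: One cycle.*** By symmetry, assume that $z_m=Y$ at the start. Then $w_m\in[-1.1Y,-0.9Y]$. The slow phase lasts $10$ time units and, by (A.10), changes $w_m$ by $O(Y/d)$. Up to $O(Y/d)$, it ends with

$$z_m\in[-10Y,-8Y],\qquad y_m\in[-11.1Y,-8.9Y].$$

The fast phase lasts $3/d$ and changes $z_m$ by $O(Y/d)$. By (A.10) and (A.11), each of its rounds maps $y_m$ to $(1-\epsilon)y_m+O(\epsilon Y/d)$. The whole phase therefore maps $y_m$ to $e^{-3}y_m+O(Y/d)$.

For large $d$, the new amplitude satisfies $7Y\le Y'\le11Y$, and the cycle ends with $|y_m|\le0.6Y<Y'/10$. Moreover, $|y_m|\ge0.4Y$ throughout the fast phase. By (A.9), each fast round increases $\rho_h^2$ by at least $\chi Y^2/10$. Hence the cycle ends with

$$\rho_h^2\ge0.3\,\chi Y^2/\epsilon\ge\chi Y'^2/(500\,\epsilon),$$

which reproduces (A.2).

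The same estimates give $|y_m|\le12Y$ throughout the cycle. Every $f_j$, and every $y_j$ with $j\ge1$, is within $O(Y/d)$ of $y_m$. By (A.5), $y_h$ is within $O(Y/d)$ of the segment between $0$ and $y_m$. With (A.11), this makes (A.3) strict and closes the induction.

Each cycle lasts less than $11$ time units and multiplies $Y$ by at least $7$. By (7), $X(t)$ is at least a positive constant times $7^{t/11}$. ∎

## APPENDIX B

In this appendix the graph has unit weights and is $T$-connected, with $T\le1/(20N)$. We may assume that its dwell-time is $\delta\le T$. Fix a *grid* of times that contains $0$ and all switching times and has spacings in $[\delta/2,\delta]$. Its intervals are called *cells*. Fix also grid points $\sigma_k$ with $2T\le\sigma_{k+1}-\sigma_k\le3T$. Put $\varrho=\sum_i\rho_i$, so that $\dot\varrho=|v|^2$. The letter $C$ denotes absolute constants.

The proof of Theorem 2(a) needs five lemmas. The first is the usual gap argument for jointly connected graphs; see [9].

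**Lemma 1** *For each grid point $s$, there are a grid point $s'\in[s,s+T]$ and a link $\{i,j\}$ present at $s'$ such that*

$$|y_i(s')-y_j(s')|\ge\|y(s)\|/N-5TX(s).$$

*Proof:* The sorted numbers $0,y_1(s),\dots,y_N(s)$ have a gap of length at least $\|y(s)\|/N$. Let $s'\ge s$ be the first time at which a link joins its two sides. Until then, by the argument for (6), each side advances into the gap by at most $\int_s^{s'}\|w\|\le2Te^{2T}X(s)$. ∎

**Lemma 2** *If the gains are bounded, then $X(t)\to0$.*

*Proof:* Both $v$ and $\dot w$ are square integrable. Hence $y(t+\theta)=y(t)+\theta w(t)+o(1)$ as $t\to\infty$, uniformly for $\theta\in[0,3T]$.

A link $\{i,j\}$ that appears in $[t+T,t+2T]$ is present on a whole cell inside $[t,t+3T]$. On that cell $(y_i-y_j)^2\le y^T\bar Ly$, which is at most a fixed multiple of $|v|^2$ because there are finitely many graphs. The affine function $(y_i-y_j)(t)+\theta(w_i-w_j)(t)$ therefore has $L^2$ norm $o(1)$ on a subinterval of $[0,3T]$ of length at least $\delta/2$. So both of its coefficients are $o(1)$. These links connect every agent to node $0$, and hence $y,w\to0$. ∎

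**Lemma 3** *There is an absolute constant $C_1\ge20$ such that, if $\varrho\to\infty$, then $X^2\le C_1N^7T\varrho^2$ for all large $t$.*

*Proof:* Write $X_k=X(\sigma_k)$, $\varrho_k=\varrho(\sigma_k)$ and $q_k=\varrho_k^2/X_k^2$. Here $X_k>0$, since otherwise the gains would stop growing. Let $k$ be large.

Suppose first that $\|y(\sigma_k)\|\le X_k/2$. Then (6) and (7) give $\|y\|\le X_k$ on $[\sigma_k,\sigma_{k+1}]$. Hence $X_{k+1}\le X_k$ and $q_{k+1}\ge q_k$.

Otherwise, Lemma 1 gives a link with difference at least $X_k/(4N)$ at the start of a cell inside this interval. Since $\|\dot y\|\le CN\varrho_{k+1}X_k$, the difference stays above $X_k/(8N)$ for a time $1/(CN^2\varrho_{k+1})\le\delta/2$. During that time $|v|\ge y^T\bar Ly/|y|\ge X_k/(CN^{5/2})$. Thus $\varrho_{k+1}^2-\varrho_k^2\ge X_k^2/(CN^7)$, and (7) gives

$$q_{k+1}\ge e^{-12T}\big(q_k+1/(CN^7)\big).$$

If the second case occurs infinitely often, then $\liminf q_k\ge1/(CN^7T)$. If it does not, then $X_k$ is bounded and $q_k\to\infty$. Inequality (7) extends the bound to intermediate times. ∎

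The next lemma provides a potential for averaging steps. Geometrically weighted order statistics are used for balanced averaging in [11], and sums of powers of step sizes are the $s$-energy of [12]. The additional features needed here are agent-dependent weights and a merely quadratic cost for a step that is not balanced.

**Lemma 4** *Let $K_1,\dots,K_N\ge2$ and $\Omega=\prod_iK_i$. There is a function $\Phi$ on $\mathbb R^N_{\ge0}$ that satisfies*

$$0\le\Phi(\xi)\le\|\xi\|^2,\qquad\Phi(\xi')-\Phi(\xi)\le\|\xi'\|\,\|\xi'-\xi\| \tag{B.1}$$

*and has the following property. Suppose that $\xi$ and $\xi'$ agree outside a set $S$, that $\max_S\xi-\min_S\xi\le\eta$, and that $b:=\max_S\xi'\le\max_S\xi$. Then:*

*(i) $\Phi(\xi')\le\Phi(\xi)+\eta^2$.*

*(ii) If $b\le\xi_j-8N\eta/K_j$ for some $j\in S$, then $\Phi(\xi')\le\Phi(\xi)-\eta^2/\Omega^2$.*

*Proof:* For a set $U$ of agents, let $\omega(U)=\prod_{i\in U}K_i$ and $H_U(\xi)=\max_{i\notin U}\xi_i$. An empty product is $1$ and an empty maximum is $0$. For $\kappa>0$ and $\theta\ge1$, define

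$$G_{\kappa,\theta}(\xi)=\min_{U:\ \omega(U)\le\theta}\big(H_U(\xi)+\kappa\,\omega(U)\big),\qquad \Phi(\xi)=\int_0^\infty\!\!\int_1^\infty\big(G_{\kappa,\theta}(\xi)-2\kappa\big)_+\frac{d\theta}{\theta^2}\,d\kappa.$$

The function $G$ is $1$-Lipschitz in $\xi$, and $\kappa\le G\le\|\xi\|+\kappa$. The integrand thus vanishes for $\kappa\ge\|\xi\|$, and (B.1) follows.

Suppose that $G_{\kappa,\theta}(\xi')>G_{\kappa,\theta}(\xi)$, and let $U$ be a minimizer for $\xi$. Then $S\not\subseteq U$ and $H_U(\xi)<H_U(\xi')\le b$. So $U$ contains every $i$ with $\xi_i\ge b$, including an index $a$ at which $\max_S\xi$ is attained. Since $S\not\subseteq U$, we have $b\le\xi_a\le H_U(\xi)+\eta$. Comparing $U$ with $U\setminus\{a\}$ gives $\kappa\,\omega(U)(1-1/K_a)\le\eta$. In summary, any increase of $G$ satisfies

$$G(\xi')-G(\xi)\le\eta,\qquad\{i:\xi_i\ge b\}\subseteq U,\qquad\kappa\,\omega(U)\le2\eta. \tag{B.2}$$

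As $\omega(U)\ge2$, increases occur only for $\kappa\le\eta$. This proves (i).

For (ii), assume $\eta>0$. The coordinates of $\xi$ cut $[b,\xi_j]$ into at most $N$ pieces. So $[b,\xi_j]$ contains an interval $(l,\ l+8\eta/K_j)$ free of coordinates. Let $U_0=\{i:\xi_i>l\}$, which contains $j$, and let $\omega_0=\omega(U_0)$. By (B.2), increases occur only for $\theta\ge\omega_0$ and $\kappa\le2\eta/\omega_0$. For each such $\kappa$, they add at most $\eta/\omega_0$ to the inner integral.

Now take $\kappa\le2\eta/\omega_0$ and $\omega_0/K_j\le\theta<\omega_0$. No admissible set contains $U_0$, whereas $U_0\setminus\{j\}$ is admissible. Therefore

$$G(\xi)\ge l+8\eta/K_j+\kappa,\qquad G(\xi')\le l+2\eta/K_j.$$

Since $(G(\xi')-2\kappa)_+\le G(\xi')-\kappa$, the quantity $(G-2\kappa)_+$ falls by at least $6\eta/K_j$. This range of $\theta$ has weight $(K_j-1)/\omega_0$, so it removes at least $3\eta/\omega_0$ from the inner integral. Integrating the net decrease over $\kappa\le2\eta/\omega_0$ shows that $\Phi$ falls by at least $4\eta^2/\omega_0^2\ge\eta^2/\Omega^2$. ∎

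The last lemma bounds the growth of the gains by their mismatch with any constant gains.

**Lemma 5** *Let $\mu_1,\dots,\mu_N\ge1$, $K_i=32N^2\mu_i$ and $\Omega=\prod_iK_i$. Suppose that $T\le\Omega^{-9}$, and let $\bar\rho\ge2\Omega^2/\delta$. Put $p_i=(\bar\rho/\mu_i-\rho_i)v_i$. Then, on every interval $[t_0,t_1]$,*

$$\bar\rho^2\int_{t_0}^{t_1}|v|^2\le\Omega^{12}\big(\bar\rho\bar X^2+\Pi\big),\qquad\text{where }\ \bar X=\max_{[t_0,t_1]}X,\quad\Pi=\int_{t_0}^{t_1}|p|^2. \tag{B.3}$$

*Proof:* With $\Gamma=\operatorname{diag}(\bar\rho/\mu_i)$, we have $\dot y=-\Gamma\bar Ly+w+p$. Intersect the cells with $[t_0,t_1]$; at most two of them are truncated.

A *pair* consists of one of these cells $[s,s']$ and a connected component $S$ of the graph among the agents on that cell. Its *spread* $\eta$ is the diameter of $\{y_i(s):i\in S\}$, with $0$ included if $S$ is linked to the reference. Let $E$ be the sum of $\eta^2$ over all pairs, and let $J=\int_{t_0}^{t_1}X^2$.

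Call a pair *regular* if its cell is not truncated and $\int_s^{s'}\sum_{i\in S}p_i^2\le\bar\rho\eta^2/\Omega^4$. The other pairs contribute to $E$ an amount

$$E_{irr}\le\Omega^4\Pi/\bar\rho+8N\bar X^2. \tag{B.4}$$

***Step 1: Regular pairs are balanced.*** Let $\bar y=0$ if $S$ is linked to the reference. Otherwise, let $\bar y$ be the $\mu$-weighted mean of $y(s)$ on $S$. Some $j\in S$ satisfies

$$|y_j(s)|\ge|\bar y|+\eta/(2N\mu_j). \tag{B.5}$$

This is clear in the first case. In the second, the weighted deviations above and below $\bar y$ have equal sums, each at least $\eta/2$, and we choose $j$ on the side away from $0$.

Let $\hat y$ solve $\dot{\hat y}=-\Gamma\bar L\hat y$ on $S$, starting from $y(s)$. Put $u_i=\hat y_i-\bar y$ and $V=\sum_S\mu_iu_i^2$. Either $\sum_S\mu_iu_i=0$ at all times or $S$ is linked to node $0$. Summing along a path therefore gives $\|u\|^2\le Nu^T\bar Lu$. It follows that

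$$\dot V=-2\bar\rho\,u^T\bar Lu\le-2\bar\rho V/\Omega,\qquad V(s)\le\Omega\eta^2.$$

After the time $\Omega^2/\bar\rho\le\delta/2$, we have $\|u\|\le\eta/\Omega$.

The linear flow does not increase the maximum norm. By regularity and the Cauchy–Schwarz inequality, $p$ changes the solution by at most $\eta/\Omega$ during this time. Apply (6) to the rest of the cell, and put $D=\int_s^{s'}\|w\|$. For all $i\in S$, (B.5) then gives

$$\big(|y_i(s')|-D\big)_+\le|\bar y|+2\eta/\Omega\le|y_j(s)|-8N\eta/K_j. \tag{B.6}$$

***Step 2: Summing the spreads.*** On each cell, pass from $\xi_i=|y_i(s)|$ to $\xi_i'=(|y_i(s')|-D)_+$, one component at a time. Lemma 4(i) applies to every pair by (6), and Lemma 4(ii) applies to regular pairs by (B.6). By (B.1) and (7), replacing $\xi'_i$ by $|y_i(s')|$ increases $\Phi$ by at most $DX(s')\le3\int_s^{s'}X^2$. Telescoping gives

$$(E-E_{irr})/\Omega^2\le\bar X^2+E_{irr}+3J.$$

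With (B.4), this yields

$$E\le\Omega^7\big(\bar X^2+\Pi/\bar\rho+J\big). \tag{B.7}$$

***Step 3: Using connectivity.*** For $t_0+T\le t<t_1-T$, apply Lemma 1 at the last grid point not exceeding $t$. Together with (6) and (7), it gives

$$\|y(t)\|\le N\eta^*(t)+10NT\,X(t-T),$$

where $\eta^*(t)$ is the largest spread among the cells that start in $[t-T,t+T]$. Hence

$$\int_{t_0}^{t_1}\|y\|^2\le4N^2TE+200N^2T^2J+2T\bar X^2.$$

Almost everywhere, $\frac d{dt}\|z\|^2\le\|y\|^2-\|z\|^2$, so $J\le\bar X^2+2\int\|y\|^2$. It follows that $J\le\Omega TE+4\bar X^2$. Since $T\le\Omega^{-9}$ and $\Omega\ge32$, (B.7) gives

$$E+J\le\Omega^8\big(\bar X^2+\Pi/\bar\rho\big). \tag{B.8}$$

***Step 4: Bounding the growth of the gains.*** Put $g=\bar\rho/\Omega$, so that $\Gamma\ge gI$. On each cell,

$$\frac d{dt}\,y^T\bar Ly=2v^T(w+p)-2v^T\Gamma v\le-g|v|^2+|w+p|^2/g.$$

At the start of a cell, each component contributes at most $N^2\eta^2$ to $y^T\bar Ly$. Summing over the cells gives $g^2\int|v|^2\le gN^2E+8NJ+2\Pi$. Now (B.3) follows from (B.8) and $\bar\rho\ge1$. ∎

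*Proof of Theorem 2(a):* Let $R_0=(32N^2)^N$ and $R_{k+1}=R_k^{100}$. Assume that

$$T\le\frac1{C_1N^7R_{N+1}}. \tag{B.9}$$

The right side is at least $2^{-2^{CN}}$ for a suitable $C$. By Lemma 2, it suffices to exclude $\varrho\to\infty$.

Suppose that $\varrho\to\infty$. Take a large $t_1$, put $\bar\rho=\varrho(t_1)$, and number the agents so that $\rho_1(t_1)\ge\dots\ge\rho_N(t_1)$. Let $k\le N$ be the largest index such that $\rho_i(t_1)\ge\bar\rho/R_i$ for all $i\le k$. Then $k\ge1$; write $R=R_k$. In Lemma 5, choose

$$\mu_i=\bar\rho/\rho_i(t_1)\quad(i\le k),\qquad\mu_i=1\quad(i>k).$$

This gives $\Omega\le R_0R_1\cdots R_k\le R^2$, so the hypotheses of that lemma hold for large $t_1$.

Choose $t_0$ with $\varrho(t_0)=(1-R^{-25})\bar\rho$, so that $\int_{t_0}^{t_1}|v|^2=R^{-25}\bar\rho$. On $[t_0,t_1]$ the mismatch is bounded as follows.

- For $i\le k$, we have $|p_i|\le R^{-25}\bar\rho\,|v_i|$.
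- For $i>k$, we have $|p_i|\le\bar\rho|v_i|$ and $\int v_i^2\le\rho_{k+1}(t_1)<R^{-100}\bar\rho$.

Hence $\Pi\le2R^{-75}\bar\rho^3$. Since $t_0\to\infty$ as $t_1\to\infty$, Lemma 3 and (B.9) give $\bar X^2\le R^{-100}\bar\rho^2$. Dividing (B.3) by $\bar\rho^3$ yields

$$R^{-25}\le R^{24}\big(R^{-100}+2R^{-75}\big),$$

which is false. So the nondecreasing gains are bounded and converge, and regulation follows from Lemma 2. ∎

*Proof of Proposition 1:* Lemmas 1 and 2 remain valid for a shared gain, so it suffices to exclude $\rho\to\infty$. The function $V=|y|^2+|z|^2$ satisfies

$$\dot V+2V=4|y|^2-2\rho\,y^T\bar Ly.$$

Suppose that $\rho\to\infty$. On a cell starting at $s$, the orthogonal projection $y_\perp$ of $y$ onto the range of $\bar L$ obeys $\dot y_\perp=w_\perp-\rho\bar Ly_\perp$. As $s\to\infty$, the integral of $2\rho\,y^T\bar Ly$ over the cell is therefore $|y_\perp(s)|^2+o(X(s)^2)$. Also, $|y_\perp|^2\ge\frac12(y_i-y_j)^2$ for every link that is present. For large $k$, Lemma 1, (6) and (7) now give

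$$\int_{\sigma_k}^{\sigma_{k+1}}2\rho\,y^T\bar Ly\ge\frac{\|y(\sigma_k)\|^2}{4N^2}-CT^2V(\sigma_k),$$

$$\int_{\sigma_k}^{\sigma_{k+1}}4|y|^2\le CNT\big(\|y(\sigma_k)\|^2+T^2V(\sigma_k)\big).$$

If $N^3T$ is sufficiently small, then $V(\sigma_{k+1})\le e^{-4T}(1+CT^2)V(\sigma_k)\le e^{-T}V(\sigma_k)$. So $V$ decays exponentially and $\rho$ is bounded, a contradiction. ∎
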